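# Theory Revision with Queries: Lower Bounds for Directed Read-Once Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A revision algorithm is given a roughly correct theory and must identify the correct one with membership and equivalence queries. Goldsmith, Sloan, Szörényi and Turán showed that $O(e\log n)$ queries suffice when $e$ of the $n$ variables of a read-once formula have been fixed to constants. We study how far this extends to directed networks, which read each variable once but may share intermediate results.

If hypotheses must be revisions of the initial network, the worst-case query complexity for $5\le e\le n$ is $\Theta(n)+2^{\Theta(e)}$. The lower bound holds for acyclic networks, and the upper bound holds for every Boolean function. If a hypothesis may be any directed read-once network, with unlabeled edges allowed, then every acyclic network can be revised with $O(e^3\log n)$ queries. With these hypotheses, some acyclic networks of size $O(e^2)$ need $\Omega(e^2)$ queries, and some networks with cycles need $2^{\Omega(e)}$. Learning an acyclic network with unlabeled edges from scratch, using the same hypotheses, needs $2^{\Omega(n)}$ queries. All bounds concern the number of queries, not running time.

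## 1 Introduction

A rule base that is nearly right ought to be cheap to repair. Goldsmith, Sloan, Szörényi and Turán [9] make this precise by counting queries. They call a revision algorithm *efficient* if its query complexity is polynomial in the number of syntactic errors and polylogarithmic in the size of the theory. One of their main results is an efficient algorithm for read-once formulas, where an error fixes a variable to a constant.

A read-once formula obeys two restrictions. Each observable variable is used once, and so is each intermediate conclusion. Rule bases often violate the second restriction, as the one in Figure 1 does.

$$\begin{aligned}
\mathrm{Shortlisted}&\leftarrow \mathsf{degree} & \mathrm{Hired}&\leftarrow \mathrm{Shortlisted}\wedge\mathsf{internal}\\
\mathrm{Invited}&\leftarrow \mathsf{referral} & \mathrm{Hired}&\leftarrow \mathrm{Invited}\wedge\mathsf{interview}\\
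\mathrm{Invited}&\leftarrow \mathrm{Shortlisted}\wedge\mathsf{test}
\end{aligned}$$

*Figure 1: A Horn theory with hidden variables in which each observable occurs once.*

Such a theory is a directed *network*. Its vertices are the hidden variables and a source, and its edges are the rules. An instance is positive if its true observables give a path from the source to the output. Fixing an observable to 1 deletes it from its rule, and fixing it to 0 deletes the rule. Monotone read-once formulas correspond to series-parallel networks. We ask how much of the read-once theorem survives for other networks.

### 1.1 Results

The answer depends on the hypotheses allowed. A *strict* hypothesis is a revision of the initial network. A *network* hypothesis is any directed network that reads each variable at most once. The table gives worst-case bounds for $n$ edges and revision distance at most $e$, where $5\le e\le n$.

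| Initial network | Strict hypotheses | Network hypotheses |
|---|---|---|
| series-parallel | $O(e\log n)$ [9] | $O(e\log n)$ [9] |
| acyclic | $\Theta(n)+2^{\Theta(e)}$ | $O(e^3\log n)$; $\Omega(e^2)$ for some $n=O(e^2)$ |
| arbitrary | $\Theta(n)+2^{\Theta(e)}$ | $O(n+e^22^e)$; $2^{\Omega(e)}$ |

Efficient revision therefore extends to all acyclic networks if network hypotheses are allowed. Neither condition can be dropped, and the linear dependence on $e$ is lost. With strict hypotheses, acyclic networks are as hard to revise as arbitrary Boolean functions, up to the constant in the exponent.

The exponential construction also separates revision from learning. With network hypotheses, acyclic networks can be revised efficiently, but learning them from scratch takes exponentially many queries.

### 1.2 Overview of this paper

Section 2 reviews related work, Section 3 discusses the two kinds of hypotheses, and Section 4 gives definitions and tools. Section 5 treats acyclic networks with network hypotheses, and Section 6 treats strict hypotheses. The exponential lower bounds are in Section 7.

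## 2 Previous Work

The closest work is [9]. Besides the read-once algorithm, it proves an $\Omega(e\log(n/e))$ lower bound for read-once formulas, and a lower bound for Horn sentences that is linear in the number of clauses. Revision of DNF formulas is studied in [10], and further Horn revision algorithms appear in [8].

The testing of faulty contact networks goes back to Chegis and Yablonskii [6]. Read-once formulas are learnable with polynomially many queries [3]. Raghavan and Schach [14] learn *undirected* read-once networks with $O(n^2)$ membership queries, and Coullard and Hellerstein [7] extend polynomial learnability to binary matroid ports. So our exponential bounds have no undirected counterpart.

Our algorithms combine halving [13] with the certificate method of Hegedűs [11] and Hellerstein et al. [12]. The algorithm of Section 6 also collects relevant variables by membership queries, as in [5], and has an averaging step in the spirit of color-coding [1]. The adversary of Lemma 1 is essentially Angluin's [2], and [9] uses a similar one for Horn sentences. Arias et al. [4] prove an exponential certificate lower bound for a different class, the renamable Horn formulas. The main new ingredients here are Lemma 6 and the hard networks.

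## 3 Two Kinds of Hypotheses

As noted in [9], halving gives an $O(e\log n)$ bound when equivalence queries may use arbitrary functions. The question is interesting only when hypotheses must be theories of the intended kind.

Two conventions occur in [9]. The read-once algorithm there proposes only revisions of the initial formula. The Horn algorithm proposes Horn sentences that need not be revisions of the initial sentence. Strict hypotheses follow the first convention, and network hypotheses follow the second. Every strict hypothesis is a network hypothesis, so a lower bound for network hypotheses applies to both.

## 4 Preliminaries

We identify a truth assignment with its set of true variables. A variable $x$ is *critical in $S$ for $f$* if $f(S)=1$ and $f(S\setminus\{x\})=0$. A *minterm* of a monotone function is a minimal accepted set.

A *network* is a directed multigraph with distinct vertices $s$ and $t$. Each edge is either a *switch*, labeled by a variable, or an unlabeled *wire*. No variable labels two edges, and we identify a switch with its variable. The network accepts $S$ if some $s$–$t$ path uses only wires and switches in $S$.

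For switches $y,z$, we say that $y$ is *linked* to $z$, written $y\to z$, if a possibly empty path of wires leads from $\mathrm{head}(y)$ to $\mathrm{tail}(z)$. Links from $s$ and to $t$ are defined likewise. Thus $S$ is accepted exactly when there is a sequence $s\to y_1\to\dots\to y_r\to t$ with every $y_i\in S$.

### 4.1 Theory revision definitions

A *revision* of a Boolean function $F$ is a pair $g=(C,D)$ of disjoint sets of variables, fixed to 1 and 0 respectively. It computes
$$g(S)=F((S\setminus D)\cup C),$$
and its *size* is $|C|+|D|$. The *revision distance* of a target is the least size of a revision that computes it. In upper bounds we assume $e\ge1$ and $n\ge2$.

All $n$ edges of an initial network are switches. A revision *closes* the edges of $C$, turning them into wires, and *opens* those of $D$, removing them. The edges in $(S\setminus D)\cup C$ are *live for $S$*.

A membership query $\mathrm{MQ}(S)$ returns the value of the target on $S$. An equivalence query $\mathrm{EQ}(h)$ returns "correct" or an instance on which $h$ and the target differ.

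Let $\delta<1/2$. A nonempty set $\mathcal V$ of revisions is *$\delta$-concentrated on $f$* if, for every $S$, at most a $\delta$ fraction of its members disagree with $f$ on $S$.

### 4.2 Tools for lower bounds

**Lemma 1.** *Let $g_1,\dots,g_m$ be distinct functions, and let $f$ be a function that no permitted hypothesis computes. Suppose that on each instance at most one $g_i$ differs from $f$. Then identifying a target among the $g_i$ takes at least $m-1$ queries in the worst case.*

*Proof.* Answer membership queries according to $f$. Answer $\mathrm{EQ}(h)$ with an instance on which $h$ and $f$ differ. Each answer excludes at most one $g_i$. □

Let $P$ be a minterm of the function computed by a network. A *listing* of $P$ is a sequence $s\to y_1\to\dots\to y_r\to t$ of distinct members of $P$. A listing exists. By minimality it contains all of $P$, and *no term is linked to a later term other than its successor*.

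**Lemma 2.** *Suppose $f$ accepts no set of size less than two. Suppose also that its two-element minterms include the edges of a connected bipartite graph with nonempty sides, called entries and exits. If some network computes $f$, then so does one in which $s$ is linked to every entry and every exit is linked to $t$.*

*Proof.* In a two-element minterm, one member is linked from $s$ and the other is linked to $t$. No variable has both properties, since no singleton is accepted. By connectivity, all entries have one property and all exits have the other. If necessary, reverse all edges and exchange $s$ with $t$. □

In such a network, an entry can only be the first switch of a listing, and an exit can only be the last.

**Lemma 3.** *Take $O(k)$ starting vertices and $O(k)$ linearly ordered finishing vertices. Suppose each starting vertex must reach exactly the finishing vertices outside some interval, except for one starting vertex whose requirement is arbitrary. This can be arranged acyclically with $O(k)$ new vertices and wires.*

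*Proof.* Add two paths of wires, each with one vertex wired to each finishing vertex. One path runs up the order and the other runs down. Wire each ordinary starting vertex to the ascending path just above its interval, and to the descending path just below it, where these positions exist. Wire the exceptional vertex directly. □

## 5 Revising Acyclic Networks

### 5.1 Overview of algorithm

The algorithm keeps the set $\mathcal V$ of small revisions that are consistent with all answers so far. If some instance splits $\mathcal V$ appreciably, it asks a membership query. Otherwise it proposes the majority function of $\mathcal V$. The difficulty is to show that a network computes this function.

Put $K(d)=(3d+2)(2d+1)$.

**Algorithm 1: ReviseAcyclic.** For $d=1,2,4,\dots$, set $\delta=1/(20K(d))$, and let $\mathcal V$ be the set of consistent revisions of size at most $d$. While $\mathcal V\neq\emptyset$, do the following.

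1. If each value is taken on some instance $S$ by more than a $\delta$ fraction of $\mathcal V$, ask $\mathrm{MQ}(S)$.
2. Otherwise $\mathcal V$ is $\delta$-concentrated on some $f$. Ask an equivalence query with a network for $f$, and stop if it is correct.
3. Remove the inconsistent members of $\mathcal V$.

**Theorem 4.** *ReviseAcyclic revises every acyclic network with $n$ edges using $O(e^3\log n)$ queries, where $e$ is the revision distance. Its hypotheses are acyclic networks.*

### 5.2 Correctness

Let $G$ be the initial network, and order its vertices topologically. Let $\mathcal V$ be a set of revisions of size at most $d$ that is $\delta$-concentrated on $f$, where $K=K(d)$ and $\delta=1/(20K)$. Probabilities refer to a uniformly random $g\in\mathcal V$.

**Proposition 5.** *The function $f$ is monotone. Each nonempty minterm of $f$ can be ordered as $y_1,\dots,y_r$ with $s\le\mathrm{tail}(y_1)$, $\mathrm{head}(y_i)\le\mathrm{tail}(y_{i+1})$ and $\mathrm{head}(y_r)\le t$.*

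*Proof.* On any three instances, some $g\in\mathcal V$ agrees with $f$. This gives monotonicity. It also shows that any two members of a minterm $P$ are both critical in $P$ for some $g$. Hence they lie on a common $s$–$t$ path of $G$. □

Build a network $H_f$ from vertex-disjoint switches, one for each variable, and new terminals $s,t$. For every minterm, ordered as above, add wires joining the consecutive terms of $s,y_1,\dots,y_r,t$. This network is acyclic and accepts everything that $f$ accepts. It also has paths that combine pieces of many minterms, and we must show that $f$ accepts these too.

**Lemma 6.** *The network $H_f$ computes $f$.*

*Proof.* Let $x_1,\dots,x_m$ be the switches on an $s$–$t$ path of $H_f$, and put $Z=\{x_1,\dots,x_m\}$. We show that $f(Z)=1$.

Heads and tails will refer to $G$. Add symbols $x_0,x_{m+1}$ with $\mathrm{head}(x_0)=s$ and $\mathrm{tail}(x_{m+1})=t$. They count as unfixed, and as critical in every accepted set. We have $\mathrm{head}(x_i)\le\mathrm{tail}(x_{i+1})$ for $0\le i\le m$.

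*Safe pairs.* Call a pair $i<j$ *safe* if the following event has probability at least $1-3\delta$: both $x_i$ and $x_j$ are unfixed, and some path from $\mathrm{head}(x_i)$ to $\mathrm{tail}(x_j)$ is live for $Z$. We use this criterion.

> (∗) Suppose $x_i$ and $x_j$ are critical in a set $T$ for $f$. Suppose every $y\in T$ with $\mathrm{head}(x_i)\le\mathrm{tail}(y)$ and $\mathrm{head}(y)\le\mathrm{tail}(x_j)$ belongs to $Z$. Then $(i,j)$ is safe.

Indeed, with probability at least $1-3\delta$, both are critical in $T$ for $g$. They are then unfixed, and a live path for $T$ passes through both. The part between them is live for $Z$.

By (∗) and the definition of $H_f$, every pair $(i,i+1)$ is safe. Choose a shortest sequence $0=i_0<i_1<\dots<i_r=m+1$ whose consecutive pairs are safe. If $r<4K$, concatenating paths gives
$$\Pr[g(Z)=1]\ge1-12K\delta=2/5>\delta,$$
and so $f(Z)=1$.

Suppose instead that $r\ge4K$. Then $J=\{i_1,i_3,\dots,i_{4K-1}\}$ consists of $2K$ indices in $\{1,\dots,m\}$. By minimality, no two of them form a safe pair. We derive a contradiction.

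*Blocks and types.* Call $i$ a *gap* if $\mathrm{head}(x_i)\ne\mathrm{tail}(x_{i+1})$. A path across a gap that is live for $Z$ consists of closed edges, and different gaps need different edges. If there were $d+1$ gaps, some $g$ would have such paths across all of them, since $3(d+1)\delta<1$. So there are at most $d$ gaps.

Given $g$, *mark* the vertex $t$ and both ends of every fixed edge. At most $2d+1$ vertices are marked. Cut the sequence $x_1,\dots,x_m$ after $x_i$ whenever $i$ is a gap or $\mathrm{head}(x_i)$ is marked. This leaves at most $3d+2$ *blocks*, each a path in $G$.

For each $a\in J$, fix a minterm $P_a$ containing $x_a$. Let $\tau_a$ be the maximal path from $\mathrm{head}(x_a)$ along edges of $P_a$. It is unique by Proposition 5, and it does not depend on $g$.

Call $a$ *good* if $x_a$ is critical in $P_a$ for $g$. This has probability at least $1-2\delta$. If $a$ is good, a live $s$–$t$ path for $P_a$ uses $x_a$ and then follows $\tau_a$ at least until it meets a marked vertex. Let $v_a$ be the first marked vertex of $\tau_a$.

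The *type* of a good index $a$ is the pair consisting of its block and $v_a$. There are at most $K$ types. Two indices *collide* if both are good and they have the same type.

*Collisions are rare.* Suppose $a<b$ in $J$ collide for $g$. Let $w$ be the first common vertex of $\tau_a$ and $\tau_b$, so that $w\le v_a=v_b$. Let $\rho$ be the path $x_{a+1},\dots,x_b$ followed by $\tau_b$ as far as $w$. Form $T$ from $P_a$ by replacing the part of $\tau_a$ before $w$ with $\rho$. The set $T$ depends only on $a$ and $b$.

Every vertex of $\rho$ before $w$ is unmarked, so no edge of $\rho$ is fixed. Making the same replacement in a live path for $P_a$ shows that $g(T)=1$.

By Proposition 5, each edge of $T$ other than $x_a$ and the edges of $\rho$ has head at most $\mathrm{tail}(x_a)$ or tail at least $w$. So the inner vertices of the path $x_a\rho$ meet no other live edge. They are also different from $s$ and $t$. A live $s$–$t$ path for $T$ therefore uses either all edges of $x_a\rho$ or none. If it used none, it would be live for $P_a\setminus\{x_a\}$, although $a$ is good. Hence $x_a$ and $x_b$ are critical in $T$ for $g$.

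If $a$ and $b$ collided with probability greater than $3\delta$, some such $g$ would agree with $f$ on $T$, $T\setminus\{x_a\}$ and $T\setminus\{x_b\}$. Then (∗) would make $(a,b)$ safe. The expected number of colliding pairs in $J$ is therefore at most
$$3\delta\binom{2K}{2}\le\frac{3K}{10}.$$

On the other hand, the number of colliding pairs is at least the number of good indices minus $K$. Its expectation is at least $2K(1-2\delta)-K>K/2$. This is the contradiction. □

*Proof of Theorem 4.* Lemma 6 supplies the hypothesis in Step 2. In the round with parameter $d$, initially $|\mathcal V|\le(2n+1)^d$, and every query that does not end the run removes at least a $\delta$ fraction of $\mathcal V$. So the round makes $O(d^3\log n)$ queries. In the first round with $d\ge e$, the set $\mathcal V$ never becomes empty, and the algorithm succeeds. Summing over the rounds gives the bound. □

### 5.3 A lower bound on revising acyclic networks

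The next result shows that Theorem 4 cannot be improved to $O(e\log n)$.

**Theorem 7.** *For every $k\ge8$ there is an acyclic network with $O(k^2)$ edges whose revisions at distance $O(k)$ require $(k^2-k)/3$ queries, even with network hypotheses.*

*Proof.* Take vertices $s,t,U_i,V_i,r_{l,i}$ for $0\le i\le k$ and $1\le l\le k$. The switches are
$$u_i=(s,U_i),\quad p_{l,i}=(U_i,r_{l,i}),\quad q_{l,i}=(r_{l,i},V_i),\quad v_i=(V_i,t),$$
together with $y_{l,i}=(r_{l,i-1},r_{l,i})$ for $i\ge1$. For $i\le j$, the *route* $(i,j)$ in row $l$ is
$$u_i,\ p_{l,i},\ y_{l,i+1},\dots,y_{l,j},\ q_{l,j},\ v_j .$$
Call $(i,j)$ *short* if $0\le j-i\le2$. Call every other pair in $\{0,\dots,k\}^2$, except $(0,k)$, *bypassed*.

By Lemma 3, we can add $O(k)$ edges that, when closed, connect $U_i$ to $V_j$ by wires exactly for the bypassed pairs. A target closes these edges and opens one edge $y_{l,d_l}$ in each row. Distinct choices give distinct functions.

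The adversary keeps a set $J_l$ of candidates for each $d_l$, initially $\{1,\dots,k\}$. Each $J_l$ will have size one or at least three. Let the current function $f$ accept $S$ if $S$ contains one of the following:

- $u_i$ and $v_j$, for a bypassed pair $(i,j)$;
- a short route in some row $l$, which must avoid $y_{l,d}$ if $J_l=\{d\}$.

Every remaining target is at most $f$.

*Claim: if some $|J_l|\ge3$, then no network computes $f$.*

Suppose one does. Each $u_i$ and each $v_j$ belongs to at most four pairs that are not bypassed. As $k\ge8$, the bypassed pairs form a connected bipartite graph. Apply Lemma 2 with entries $u_i$ and exits $v_j$. Every short route in row $l$ is a minterm. We omit the index $l$.

Suppose route $(i,i)$ has the listing $u_i,q_i,p_i,v_i$. If $i<k$, follow a listing of route $(i,i+1)$ as far as $p_i$, and continue to $v_i$. If $i=k$, start with $u_k,q_k$ and continue along a listing of route $(k-1,k)$. In both cases the network accepts a set that $f$ rejects. Hence $u_i\to p_i$ and $q_i\to v_i$ for all $i$.

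The listing of route $(i,i+1)$ now gives $p_i\to y_{i+1}\to q_{i+1}$. The listing of route $(i,i+2)$ then gives $y_{i+1}\to y_{i+2}$. So the network accepts route $(0,k)$, which $f$ rejects. This proves the claim.

While more than one target remains, the adversary answers membership queries by $f$. It answers $\mathrm{EQ}(h)$ with an instance on which $h$ differs from $f$, which exists by the claim.

The value 0 is consistent with all remaining targets, and so is the value 1 when it is due to a bypassed pair. Otherwise choose one route that witnesses the value 1, and remove the indices of its at most two $y$-edges from the corresponding $J_l$. If exactly two candidates remain there, discard one. Each query lowers $\sum_l|J_l|$ by at most three, and this sum must fall from $k^2$ to $k$. □

## 6 Revising with Strict Hypotheses

### 6.1 The revision algorithm

Trying all small revisions takes $n^{O(e)}$ queries. This is never necessary, whatever the initial function.

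**Theorem 8.** *When revisions fix variables to constants, every Boolean function $F$ of $n$ variables can be revised with strict hypotheses and $O(n+e^22^e)$ queries.*

*Proof.* Keep a set $R$, initially empty, of variables shown to be relevant by a pair of membership queries. For $d=1,2,3,\dots$, put $\delta=2^{-d-1}$, and let $\mathcal V$ be the set of revisions of size at most $d$ consistent with all answers. No member of $\mathcal V$ fixes a variable in $R$. While $\mathcal V\ne\emptyset$, perform the first applicable step below and update $\mathcal V$.

1. If $\mathcal V$ is not $\delta$-concentrated on any function, query an instance on which each value is taken by more than a $\delta$ fraction of $\mathcal V$.
2. If $\mathcal V$ is $\delta$-concentrated on $f$, and $f$ depends on some $x\notin R$, query two instances that differ only in $x$ and have different values under $f$. If both answers agree with $f$, add $x$ to $R$.
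3. Otherwise ask $\mathrm{EQ}(f)$, and stop if it is correct.

We check that the hypothesis in Step 3 is strict. A random assignment to the variables outside $R$ extends a given member of $\mathcal V$ with probability at least $2^{-d}$. So some such assignment $\tau$ extends more than a $\delta$ fraction of $\mathcal V$.

Given $S$, let $S'$ agree with $S$ on $R$ and with $\tau$ elsewhere. Every member extended by $\tau$ has value $F(S')$ on $S'$, so $f(S')=F(S')$. Also $f(S)=f(S')$, since $f$ depends only on $R$. Thus the revision $\tau$ computes $f$.

At most $n$ steps enlarge $R$. Every other step ends the run or removes at least a $\delta$ fraction of $\mathcal V$. The algorithm succeeds by round $e$, after $O(n+e2^e\log n)$ queries. The second term is $O(e^22^e)$ if $\log_2n\le4e$, and $O(n)$ otherwise. □

### 6.2 A linear lower bound

**Theorem 9.** *For every $m\ge1$ there is a planar acyclic network with $4m+7$ edges whose revisions at distance at most five require $m-1$ queries with strict hypotheses.*

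*Proof.* Take a directed path $c=r_0,r_1,\dots,r_{2m+1}=d$, called the *rim*. Add vertices $s,a,b,t$, the edges
$$sa,\quad sc,\quad bt,\quad dt,\quad ad,\quad cb,$$
and the edges $ar_{2i-1}$ and $r_{2i}b$ for $1\le i\le m$. This network is acyclic. For a planar drawing, put $a$ above the rim, $b$ below it, $s$ at the upper left and $t$ at the lower right.

Let $g_i$ close $ad$, $cb$ and the three edges of the path $a,r_{2i-1},r_{2i},b$. Let $f$ have the four minterms
$$\{sa,bt\},\quad\{sa,dt\},\quad\{sc,bt\},\quad\{sc,dt\}\cup\text{rim}.$$
Classifying paths by their first and last edges shows that $g_i$ has the same minterms, except that $r_{2i-1}r_{2i}$ is missing from the fourth. So $g_i(S)\ne f(S)$ only if that edge is the sole rim edge missing from $S$.

A revision computing $f$ must leave the rim and the four edges at $s$ and $t$ unfixed, because $f$ depends on all of them. Every path from $a$ to $b$ uses a rim edge. Such a revision therefore rejects $\{sa,bt\}$, a contradiction. Lemma 1 applies. □

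This example shows how the two kinds of hypotheses differ. A network hypothesis can compute $f$ by closing $ad$ and $cb$ and adding a wire from $a$ to $b$. Any counterexample to it reveals $i$.

## 7 Exponential Lower Bounds

**Theorem 10.** *Let $k\ge1$.*

*(a) Some acyclic network with $O(k)$ edges requires $2^k-1$ queries to revise with strict hypotheses.*

*(b) Some network with $O(k)$ edges requires $2^k-1$ queries to revise with network hypotheses, even if the target is known to be acyclic.*

Each target makes $k$ hidden binary choices, which together create one long path. Shorter paths conceal the long one unless an instance guesses all $k$ choices. We then show that no permitted hypothesis can reproduce the shorter paths without creating some long path.

### 7.1 The construction

There is an *acyclic version* for (a) and a *cyclic version* for (b). Both have the following $9k+8$ vertex-disjoint switches, where $1\le i\le k$:

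- *entries* $u_*,u_0,\dots,u_{k+1}$;
- *exits* $w_0,v_1,w_1,v_2,\dots,w_k,v_{k+1},v_*$, in this order;
- *selectors* $A_i=\{a_{i,0},a_{i,1}\}$ and $B_i=\{b_{i,0},b_{i,1}\}$;
- *layers* $X_0=\{x_0\}$, $X_i=\{x_{i,0},x_{i,1}\}$ and $X_{k+1}=\{x_{k+1}\}$.

There are also terminals $s,t$ and a vertex $z(x)$ for each switch $x$ in a layer. We write $y\Rightarrow y'$ for a single wire, which leaves a switch at its head and enters a switch at its tail. For sets, this notation means one wire for every pair.

The *common wires* are as follows, with $c\in\{0,1\}$.

1. There is a wire from $s$ to every entry, and from every exit to $t$.
2. $u_*\Rightarrow A_k\Rightarrow\dots\Rightarrow A_1\Rightarrow x_0$, and $x_{k+1}\Rightarrow B_k\Rightarrow\dots\Rightarrow B_1\Rightarrow v_*$.
3. $a_{i,c}\Rightarrow b_{i,1-c}$, and $a_{i,c}\Rightarrow x_{i,c}\Rightarrow b_{i,c}$.
4. For $0\le i\le k+1$ and $x\in X_i$, we have $u_i\Rightarrow z(x)\Rightarrow x$. If $i\le k$, we also have $x\Rightarrow w_i$.
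5. $X_k\Rightarrow x_{k+1}\Rightarrow v_{k+1}$.
6. Using Lemma 3, every entry is linked to every exit, except for the *test pairs*
$$(u_i,w_i),\ (u_i,v_{i+1})\quad(0\le i\le k),\qquad(u_*,w_0),\quad(u_{k+1},v_*),\quad(u_*,v_*).$$

For $1\le i\le k$ and $c\in\{0,1\}$ there is a set $O_{i,c}$ of *optional wires*:
$$\begin{array}{ll}
\text{acyclic version:}& X_{i-1}\Rightarrow z(x_{i,c})\Rightarrow v_i,\\[2pt]
\text{cyclic version:}& X_{i-1}\Rightarrow x_{i,c}\Rightarrow x_{i,1-c}\Rightarrow v_i.
\end{array}$$

For $\beta\in\{0,1\}^k$, the target $g_\beta$ has the common wires and the wires of $O_{1,\beta_1},\dots,O_{k,\beta_k}$. The initial network $G$ has all common and optional wires, each relabeled as a switch with a fresh variable. Thus $G$ has $O(k)$ edges, and each $g_\beta$ is a revision of $G$.

Every $s$–$t$ path uses exactly one entry and one exit. Between them it respects the order
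$$A_k,\dots,A_1,\ X_0,\dots,X_{k+1},\ B_k,\dots,B_1.$$
Every target is acyclic, and so is $G$ in the acyclic version.

### 7.2 What the targets compute

Let $f$ accept $S$ if $S$ contains an entry and an exit that either do not form a test pair, or form one whose condition below holds.

| Test pair | Condition on $S$ |
|---|---|
| $(u_i,w_i)$ | It meets $X_i$. |
| $(u_i,v_{i+1})$ | It meets $X_i$. If $i=k$ or the version is cyclic, it also contains $X_{i+1}$. |
| $(u_*,w_0)$ | It contains $x_0$ and meets every $A_i$. |
| $(u_{k+1},v_*)$ | It contains $x_{k+1}$ and meets every $B_i$. |
| $(u_*,v_*)$ | For some $i,c$, it meets every $A_j$ with $j>i$, meets every $B_j$ with $j<i$, and contains $\{a_{i,c},b_{i,1-c}\}$ or $\{a_{i,c},x_{i,c},b_{i,c}\}$. |

Also put
$$S_\beta=\{u_*,v_*,x_0,x_{k+1}\}\cup\{a_{i,1-\beta_i},\,x_{i,\beta_i},\,b_{i,1-\beta_i}:1\le i\le k\}.$$
Then $g_\beta(S_\beta)=1$ and $f(S_\beta)=0$.

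**Lemma 11.** *On each instance, at most one $g_\beta$ differs from $f$. In particular, the $g_\beta$ are distinct.*

*Proof.* Each condition in the table supplies a path in every target, so $f\le g_\beta$.

A path in $g_\beta$ that moves from $X_{i-1}$ to $X_i$, where $1\le i\le k$, must enter $X_i$ at $x_{i,\beta_i}$. In the cyclic version it can reach $v_i$ from the layers only through $x_{i,1-\beta_i}$. Together with the order above, this shows that any path joining a test pair in one of the first four rows satisfies the condition of that row.

Now suppose $g_\beta(S)=1$ and $f(S)=0$. An accepting path must join $u_*$ to $v_*$. There are three kinds of wires that it cannot use.

- If it uses $a_{i,c}\Rightarrow b_{i,1-c}$, the last condition holds.
- If it uses $a_{i,c}\Rightarrow x_{i,c}$, it later visits all of $B_i,\dots,B_1$. Whichever member of $B_i$ it uses, the last condition holds.
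- If it uses $x_{i,c}\Rightarrow b_{i,c}$, it has earlier visited all of $A_k,\dots,A_i$. Whichever member of $A_i$ it used, the last condition holds.

So the path enters the layers at $x_0$ and leaves them at $x_{k+1}$. Hence $S$ meets every $A_i$ and every $B_i$, and contains every $x_{i,\beta_i}$. If some $a_{i,\beta_i}$ belonged to $S$, the last condition would hold. Therefore $S\cap A_i=\{a_{i,1-\beta_i}\}$ for all $i$, and $S$ determines $\beta$.

The sets $S_\beta$ now show that the targets are distinct. □

### 7.3 Proof of the lower bounds

The function $f$ does not depend on the fresh variables of $G$. In any hypothesis that computes $f$, we may therefore remove all remaining switches labeled by them. We do so throughout.

**Lemma 12.** *No network that computes $f$ has both of the following properties:*

*(i) $s$ is linked to every entry, and every exit is linked to $t$;*

*(ii) for $0\le i\le k$, every member of $X_i$ is linked to some member of $X_{i+1}$.*

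*Proof.* By (ii), there is a $\beta$ with
$$x_0\to x_{1,\beta_1}\to\dots\to x_{k,\beta_k}\to x_{k+1}.$$
The set $\{u_*,x_0,w_0\}\cup\{a_{i,1-\beta_i}:1\le i\le k\}$ is a minterm of $f$. By (i), $w_0$ is the last switch in its listing. So links lead from $s$ to $x_0$ within $S_\beta$.

Likewise, $u_{k+1}$ is the first switch in a listing of the minterm $\{u_{k+1},x_{k+1},v_*\}\cup\{b_{i,1-\beta_i}:1\le i\le k\}$. So links lead from $x_{k+1}$ to $t$ within $S_\beta$. The network thus accepts $S_\beta$, which $f$ rejects. □

*Proof of Theorem 10.* By Lemmas 1 and 11, it suffices to show that no permitted hypothesis computes $f$.

(a) Suppose a revision of the acyclic network $G$ computes $f$. All $9k+8$ named switches are relevant to $f$, so none is fixed. The hypothesis consists of these switches and some of the common and optional wires. It has property (i), since every entry and exit is relevant.

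Let $x\in X_i$ with $i<k$. The minterm $\{u_i,x,v_{i+1}\}$ gives a path of wires from $x$ to $v_{i+1}$. This path must pass through $z(x')$ for some $x'\in X_{i+1}$. The minterm $\{u_{i+1},x',w_{i+1}\}$ forces the wire $z(x')\Rightarrow x'$ to be present. Hence $x\to x'$.

For $x\in X_k$, the minterm $\{u_k,x,x_{k+1},v_{k+1}\}$ must be listed in topological order, which gives $x\to x_{k+1}$. So (ii) holds, contrary to Lemma 12.

(b) In the cyclic version, suppose some network computes $f$. Every entry and every exit lies in at most two test pairs, and there are at least four entries and five exits. The pairs that are not test pairs therefore form a connected bipartite graph. By Lemma 2 we may assume (i).

Let $x\in X_i$ with $i\le k$. A listing of the minterm $\{u_i,x,w_i\}$ gives $u_i\to x$. Now consider a listing of the minterm $\{u_i,x,v_{i+1}\}\cup X_{i+1}$. Its first switch is $u_i$ and its last is $v_{i+1}$. Its second is $x$, because $u_i\to x$. Its third must then belong to $X_{i+1}$. So (ii) holds, again contrary to Lemma 12. □

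**Corollary 13.** *There is a constant $\gamma>0$ with the following property. For $5\le e\le n$, the worst-case number of queries needed to revise a network with at most $n$ edges, at distance at most $e$ and with strict hypotheses, is $\Omega(n+2^{\gamma e})$ and $O(n+e^22^e)$. The same holds for acyclic networks.*

*Proof.* Combine Theorems 8, 9 and 10(a), taking $k$ to be a sufficiently small constant multiple of $e$. □

**Corollary 14.** *Learning acyclic networks with $n$ switches and $O(n)$ wires requires $2^{\Omega(n)}$ membership and equivalence queries when hypotheses are networks. This holds even if hypotheses may have cycles and any number of wires.*

*Proof.* Apply Lemma 1 to the targets in Theorem 10(b), regarded as functions of their $9k+8$ switches. □

## 8 Concluding Remarks

The efficient revision of read-once formulas extends to acyclic networks when the learner may add wires. It fails exponentially if hypotheses must be strict, or if the initial network may have cycles. Corollary 14 shows that an acyclic initial theory helps even when the target is far from it: Theorem 4 gives a polynomial bound at every distance.

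Three questions remain open. The first is the gap between $\Omega(e^2)$ and $O(e^3\log n)$ in Section 5. The second is whether a query bound like that of Theorem 4 can be attained in polynomial time. The third is whether the exponential bound for networks with cycles persists when hypotheses may read each variable a bounded number of times. Our construction does not settle this, because its function $f$ is the conjunction of any two distinct targets.
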